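\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,geometry}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Identification in Auctions with Unrecorded Reserve Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether truncated transaction prices identify an independent private values auction when the reserve price changes from one auction to the next and is never recorded. The econometrician sees only the price and the number of potential bidders, and only in auctions that end in a sale. I show that exogenous variation in competition nonparametrically identifies the distribution of the reserve, the value distribution above the lowest reserve, and the probability of sale. I also determine how many values the number of bidders must take. In second-price auctions, three values suffice for an arbitrary reserve distribution and two do not. In first-price auctions, two values suffice under smoothness conditions and one does not.
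\end{abstract}

\section{Introduction}

Many auction records are lists of sales. They report what the winner paid, and they omit losing bids and unsold lots. \citet{qi2025} studies what such truncated transaction prices reveal about bidder values. In that analysis, identification comes down to finding the quantile at which bidders are screened out. With a binding reserve price this quantile is a single number, because the reserve is assumed to be the same in every auction. A second-price auction then reveals it through the mass of sales at the reserve. A first-price auction reveals it through a comparison of two levels of competition.

Sellers differ in their outside options, however, and a record that omits unsold lots may well omit the reserve too. The screening threshold is then a latent random variable. The mass point may disappear, and each observed price distribution is a mixture over thresholds, weighted by unknown probabilities of sale. The econometrician must recover two unknown functions, one describing buyers and one describing sellers, from one price per sale.

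This paper shows that both functions can be recovered if the number of potential bidders $N$ is observed and varies exogenously. In second-price auctions, any three values of $N$ suffice. The reserve distribution can be discrete, continuous or singular, and values need not have a density. Two values do not suffice: for every pair of values of $N$, I construct two smooth value distributions that generate the same prices at both. In first-price auctions, any two values of $N$ suffice if the value density is smooth and the reserve distribution is regular at its lowest point. The second-price counterexamples satisfy these conditions. The ranking of the two formats found under a constant reserve is therefore reversed, and the first-price auction is the one that needs less variation.

Table \ref{tab:summary} collects the results. ``Point ID'' means that every structure in the model is identified. ``Not ID'' means that some distinct structures in the model generate the same data.

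\begin{table}[ht]
\centering
\caption{Identification from Sale Prices and the Number of Potential Bidders}
\label{tab:summary}
\begin{tabular}{lcll}
\toprule
Reserve price & Values of $N$ & First-price & Second-price\\
\midrule
Constant \citep{qi2025} & 1 & Not ID & Point ID\\
 & 2 or more & Point ID & Point ID\\
\midrule
Random and unrecorded & 1 & Not ID (Thm.\ 5) & Not ID (Thm.\ 1)\\
 & 2 & Point ID (Thm.\ 6) & Not ID (Thm.\ 3)\\
 & 3 or more & Point ID (Thm.\ 6) & Point ID (Thm.\ 2)\\
\bottomrule
\end{tabular}
\end{table}

Section 2 discusses earlier work and Section 3 sets out the model. Sections 4 and 5 treat second- and first-price auctions, and Section 6 concludes. The proofs are in the appendix.

\section{Related Literature}

The paper draws on three lines of work. The first concerns identification from transaction prices. \citet{gpv2000} and \citet{athey2002} give the basic results for the two formats. \citet{shneyerov2011}, \citet{guerre2026} and \citet{qi2025} allow a binding reserve together with missing information about participation. The reserve in these three papers is observed or constant. The closest is \citet{qi2025}, whose information structure I adopt. I remove the assumption that the reserve is common to all auctions.

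The second concerns reserves that vary. \citet{elyakime1994} and \citet{li2003} study first-price auctions with secret or random reserves. \citet{roberts2013} and \citet{freyberger2022} use reserves to control for unobserved quality. In these papers the econometrician observes the reserve. In second-price auctions an unrecorded reserve acts like an additional competitor, which connects the problem to the competing risks approach of \citet{komarova2013}. That approach uses the identity of the winner. Here the auctions in which the reserve wins are missing, and the data do not say whether the reserve or a bidder set the price.

The third concerns unobserved auction heterogeneity, surveyed by \citet{haile2019}. \citet{hu2013} identify first-price models with a latent state, including an implicit reserve price, from three bids per auction. \citet{luo2023} identify finitely many states from three consecutive order statistics, or from two and an instrument. \citet{hernandez2020} use transaction prices and variation in $N$ in English auctions, with heterogeneity that shifts values additively and with piecewise analytic densities. I use one price per sale and require neither finitely many states nor analyticity. The latent variable also decides which auctions enter the sample. To my knowledge, no earlier result identifies a latent reserve distribution from such data.

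Two ideas in the first-price proof have precedents. Iterating between two levels of competition toward the lower boundary is due to \citet{gpv2009}. Enlarging an identified interval by passing between levels of competition is used by \citet{guerre2026}. In both papers the iteration works with bid quantile functions. Here every price distribution mixes bid functions over a possibly continuous range of reserves, and the mixing distribution has to be eliminated first.

\section{Model and Information Structures}

\subsection{Motivating Example}

Consider a second-price auction with two bidders, in which the two values and the reserve are independent and uniform on $[0,1]$. The item sells unless the reserve is the largest of the three draws, and the price is then the middle draw. One third of the auctions fail. The observed price has distribution function $3t^2-2t^3$, which has no mass point.

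An econometrician who assumes a constant reserve would infer that the reserve never binds. The data are then fitted exactly by the value distribution $1-(1-t)\sqrt{1+2t}$. This fitted model says that every auction succeeds, and that about 29 percent of values lie below one half.

\subsection{Observables and Information Structures}

Let $F$ be the distribution function of values and $P$ that of the reserve $R$. The following assumption is maintained throughout.

\medskip
\noindent\textbf{Assumption L:}

\textit{(i) $F$ is continuous, and strictly increasing on its support $[\underline v,\bar v]$, where $0\le\underline v<\bar v<\infty$.}

\textit{(ii) $0\le R<\bar v$ with probability one.}

\textit{(iii) Given $N\ge2$, the values and the reserve are mutually independent, and their distributions $F$ and $P$ do not depend on $N$.}

\textit{(iv) Bidders are risk neutral and observe $N$ and $R$. They bid truthfully in second-price auctions and play the symmetric increasing equilibrium in first-price auctions.}
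\medskip

Part (iii) is natural when sellers have independent outside options and choose reserves optimally, because the optimal reserve does not depend on $N$ \citep{riley1981}.

The item sells if the highest value is at least $R$. For each $n$ in the support of $N$, the econometrician knows
\[
H_n(t)=\mathbb P(\text{price}\le t\mid \text{sale},\,N=n).
\]
Reserves, losing bids and numbers of active bidders are not observed. Neither is the probability of sale, $Z_n=\int P\,d(F^n)$.

\subsection{Screening and the Object of Identification}

Let $\underline r$ be the lowest point of the support of $R$, and let $t_0=\max\{\underline r,\underline v\}$. Values below $\underline r$ are always screened out, and reserves below $\underline v$ never bind. I therefore say that the model is \emph{point identified} if the observed distributions determine $t_0$, $\bar v$, and both $F$ and $P$ on $[t_0,\bar v]$. These objects determine $Z_n$ for every $n$. If $F$ has a density $f$ and sellers choose interior optimal reserves, they also determine the distribution of the seller's value $R-[1-F(R)]/f(R)$.

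The first-price results use an additional assumption.

\medskip
\noindent\textbf{Assumption S:}

\textit{(i) $F$ has a positive, twice continuously differentiable density $f$ on $[\underline v,\bar v]$.}

\textit{(ii) $\underline r>\underline v$. On some interval $[\underline r,\underline r+\varepsilon]$, $P(r)=P(\underline r)+\int_{\underline r}^r\rho(s)\,ds$, where $\rho$ is Lipschitz and $P(\underline r)+\rho(\underline r)>0$.}
\medskip

Part (ii) restricts $P$ only near its lowest point. Among reserves that always bind, it allows a constant reserve, any finite set of reserves, any positive Lipschitz density, and mixtures of these.

\section{Identification in Second-Price Auctions}

The analysis rests on the following formula. It also holds when the reserve is hidden from bidders, provided that the winner pays the larger of the reserve and the second-highest bid.

\begin{lemma}
In second-price auctions,
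\begin{equation}\label{sp}
Z_n\,dH_n=n(1-F)\,d\big(PF^{n-1}\big).
\end{equation}
\end{lemma}

\subsection{Fixed Number of Potential Bidders}

\begin{theorem}
Suppose $N$ takes one value. Then the second-price model is not point identified, even under Assumption S.
\end{theorem}

With one level of competition, a small change in $F$ can be absorbed by a change in $P$. Identification in this case under a constant reserve thus depends on knowing that $P$ is degenerate.

\subsection{Varying Number of Potential Bidders}

\begin{theorem}
Suppose $N$ takes at least three values. Then the second-price model is point identified.
\end{theorem}

The argument is easiest to see when the three values are $n-1$, $n$ and $n+1$ and the prices have densities $h_{n-1}$, $h_n$ and $h_{n+1}$. Write $\rho=P'$ and $s=Pf/[\rho F+(n-1)Pf]$. Thus $(n-1)s(t)$ is the share of sales at price $t$ in which a bidder sets the price. Lemma 1 gives
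\[
\frac{h_{n-1}h_{n+1}}{h_n^2}=K(1-s^2),\qquad
K=\lim_{t\downarrow t_0}\frac{H_{n-1}(t)H_{n+1}(t)}{H_n(t)^2},\qquad
F\propto\frac{h_{n+1}}{(1+s)h_n}.
\]
The constant $K$ contains the unknown sale probabilities, and the lower tail reveals it. The curvature of the log price density in $N$ then gives $s$. Its slope in $N$ gives $F$ up to a factor, which is fixed by $F(\bar v)=1$.

The next theorem shows that the third value cannot be dropped.

\begin{theorem}
For any integers $2\le n<m$, there are two structures $(F,P)$ and $(\tilde F,\tilde P)$ that satisfy Assumptions L and S and generate the same $H_n$ and $H_m$ in second-price auctions, but have $F(t_0)\ne\tilde F(t_0)$.
\end{theorem}

In the construction, the reserves extend up to $\bar v$, as optimal reserves do when sellers' values extend up to $\bar v$. Some such feature is needed.

\begin{theorem}
Suppose $N$ takes two values and the model is restricted to structures in which $P(\bar r)=1$ for some unknown $\bar r<\bar v$. Then the second-price model is point identified.
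\end{theorem}

\subsection{Summary}

Second-price data must reveal, at each price, how often the reserve rather than a bidder sets that price. If the highest prices are known to be set by bidders, two levels of competition are enough to work downward from them. Without that knowledge, three levels are the fewest that guarantee identification.

\section{Identification in First-Price Auctions}

In a first-price auction the reserve shifts every bid, so no local formula like \eqref{sp} is available. Impose Assumption S and measure prices and values from $\underline r$, so that $\underline r=0$. Define
\[
G=\frac{F}{F(0)},\qquad \Lambda=\log G,\qquad V=\Lambda^{-1}:[0,\bar y]\to[0,\bar v],\qquad \bar y=-\log F(0).
\]
Thus $V(y)$ is the value at the quantile $F(0)e^y$. For $N=\nu$, write $a=\nu-1$ and
\[
U_\nu(v)=\int_0^vG(t)^a\,dt,\qquad B_\nu(y)=a\int_0^ye^{-a(y-t)}V(t)\,dt.
\]
Let $Y_\nu(b)=\max\{y\le\bar y:B_\nu(y)\le b\}$ and $r_\nu(y,b)=U_\nu^{-1}\big(e^{ay}[b-B_\nu(y)]\big)$.

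\begin{lemma}
A bidder with value $V(y)\ge R$ bids $B_\nu(y)+e^{-ay}U_\nu(R)$. For $0\le b<\bar v$,
\begin{equation}\label{fp}
H_\nu(b)=\lambda_\nu\left[\int_0^{\Lambda(b)}P(V(y))e^{\nu y}\,dy+\int_{\Lambda(b)}^{Y_\nu(b)}P(r_\nu(y,b))e^{\nu y}\,dy\right],
\end{equation}
where $\lambda_\nu=\nu F(0)^\nu/Z_\nu$. In the second integral, $0\le r_\nu(y,b)\le b$.
\end{lemma}

\subsection{Fixed Number of Potential Bidders}

\begin{theorem}
Suppose $N$ takes one value. Then the first-price model is not point identified, even under Assumption S.
\end{theorem}

This follows from the constant-reserve construction in \citet[Theorem 1]{qi2025}. The appendix checks that the construction can be carried out under Assumption S.

\subsection{Varying Number of Potential Bidders}

\begin{theorem}
Suppose Assumption S holds and $N$ takes at least two values. Then the first-price model is point identified.
\end{theorem}

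The proof uses the fact that a bid $b$ close to the lowest reserve can come from a value of order $\sqrt b$, whereas the reserve itself is at most $b$. Let the two values of $N$ be $n<m$. The lower tail of $H_\nu$, or of its density if $P(0)=0$, has the form $A_\nu\sqrt b\,[1+D_\nu\sqrt b+O(b)]$. The reserve distribution does not enter $D_\nu$, and
\begin{equation}\label{hazard}
\sqrt{\frac{2f(\underline r)}{F(\underline r)}}=\frac32\cdot\frac{\sqrt{m-1}\,D_m-\sqrt{n-1}\,D_n}{m-n}.
\end{equation}
This fixes the unknown constants in \eqref{fp}, up to a common scale. Next, near the lowest price, a change in $P$ affects both levels of competition in the same way to leading order. A change in $F$ does not, because the same price corresponds to different values. This separates the two functions near $\underline r$. Finally, auctions with $m$ bidders extend the range on which $P$ is known, and auctions with $n$ bidders extend the range on which $F/F(\underline r)$ is known. The process stops only at $\bar v$, where $F(\underline r)$ is revealed.

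\subsection{Summary}

Two levels of competition are necessary and sufficient for first-price auctions under Assumption S. In particular, the two structures in Theorem 3 are distinguished by first-price data at the same two values of $N$. Bid shading makes the price distribution more complicated, but it also makes it more informative.

\section{Conclusion}

Identification from truncated transaction prices does not require a common screening threshold. Sale prices at two levels of competition in first-price auctions, or three in second-price auctions, reveal bidder values, the distribution of the unrecorded reserves, and the frequency of the unrecorded failures. Neither number can be lowered.

The results require the reserve to be independent of values, so they do not cover reserves that respond to unobserved quality. The first-price theorem also requires bidders to know the reserve, and I do not know whether Assumption S(ii) can be removed from it. Estimation, and the corresponding question for unrecorded entry costs, are left open.

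\section*{Appendix}

A tilde denotes a second structure that generates the same data as the first, and $C$ denotes a positive constant that may change from line to line.

\subsection*{Proof of Lemma 1}

A given bidder wins when her value exceeds the maximum of the reserve and the other $n-1$ values, and she pays this maximum. The maximum has distribution function $PF^{n-1}$ and is independent of her value. Ties have probability zero because $F$ is continuous. Summing over the $n$ bidders gives \eqref{sp}. \hfill$\blacksquare$

\subsection*{Proof of Theorem 1}

Let $F(t)=t$ on $[0,1]$. Let $P(t)=t$ on $[1/2,1]$ and $P(t)=0$ below $1/2$. Put $\tilde F=F+\varepsilon g$, where $g\ne0$ is smooth with compact support in $(1/2,1)$. For $t\in[1/2,1]$, define
\[
Q(t)=\tilde F(t)^{1-n}\int_{[1/2,t]}\frac{1-F}{1-\tilde F}\,d(PF^{n-1}).
\]
As $\varepsilon\to0$, $Q\to P$ in $C^1[1/2,1]$. For small $\varepsilon$, therefore, $\tilde F$ has a positive density and $\tilde P=Q/Q(1)$, extended by zero below $1/2$, is a distribution function satisfying S(ii). By Lemma 1, the two structures generate the same $H_n$. \hfill$\blacksquare$

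\subsection*{Proof of Theorem 2}

Let $n_1<n_2<n_3$ be values of $N$. Put $a_i=n_i-1$ and $X_i=PF^{a_i}$. By Lemma 1, each price distribution has support $[t_0,\bar v]$, so the two structures share $t_0$ and $\bar v$. The function $w=(1-F)/(1-\tilde F)$ is continuous and positive on $[t_0,\bar v)$. On this interval,
\begin{equation}\label{equiv}
d\tilde X_i=\kappa_i\,w\,dX_i,\qquad \kappa_i=\tilde Z_{n_i}/Z_{n_i}.
\end{equation}

Since $X_i$ and $\tilde X_i$ vanish below $t_0$ and are positive above it, integrating \eqref{equiv} gives
\[
\frac{\tilde P(t)}{P(t)}\left(\frac{\tilde F(t)}{F(t)}\right)^{a_i}=\frac{\tilde X_i(t)}{X_i(t)}\longrightarrow\kappa_iw(t_0)\qquad\text{as }t\downarrow t_0.
\]
Comparing two indices shows that $\tilde F/F$ has a limit $z\in(0,\infty)$. Hence $\tilde P/P$ has a positive limit too, and $\kappa_i=\kappa z^{a_i}$ for all three indices and some $\kappa>0$.

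On $(t_0,\bar v)$ we have $dX_i=F^{a_i}(dP+a_iP\,dF/F)$, because $F$ is continuous. The measure $\mu=dX_1$ has full support there. It dominates $dP$ and $dF$, and by \eqref{equiv} it also dominates $d\tilde P$ and $d\tilde F$. Write $dP=A\,d\mu$ and $P\,dF/F=B\,d\mu$, and define $\tilde A$ and $\tilde B$ likewise. At $\mu$-almost every point, these densities are nonnegative, and $A+B$ and $\tilde A+\tilde B$ are positive. At such a point, \eqref{equiv} becomes
\[
\ell(a):=\log\frac{\tilde A+a\tilde B}{A+aB}=\log(\kappa w)+a\log\frac{zF}{\tilde F}\qquad\text{for }a=a_1,a_2,a_3.
\]
Since $\ell$ agrees with an affine function at three points, Rolle's theorem gives an $a>0$ with
\[
0=\ell''(a)=\left(\frac{B}{A+aB}\right)^2-\left(\frac{\tilde B}{\tilde A+a\tilde B}\right)^2.
\]
This implies $\tilde AB=A\tilde B$, so $\ell$ is constant and $\tilde F=zF$ at that point.

By continuity, $\tilde F=zF$ on $[t_0,\bar v]$. Evaluating at $\bar v$ gives $z=1$, so $w=1$. Now \eqref{equiv} gives $\tilde X_1=\kappa X_1$, that is, $\tilde P=\kappa P$ on $(t_0,\bar v)$. Assumption L(ii) forces $\kappa=1$, and right continuity gives equality at $t_0$. \hfill$\blacksquare$

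\subsection*{Proof of Theorem 3}

Put $k=m-n$ and $F(t)=t$ on $[0,1]$. For a small $\theta>0$, write $t=1-\theta x$ with $x\in[0,1]$. A dot denotes $-d/dx$, so that time runs from $x=1$ to $x=0$.

\medskip\noindent\textit{Step 1: Reduction to a control problem.} Given smooth functions $p,q,u$ of $x$, define
\[
w=1+\theta p,\qquad \tilde F=1-\frac{\theta x}{w},\qquad X=\exp\Big(-\int_0^xu\Big),\qquad \tilde X=(1+\theta q)X,
\]
and put $\kappa=(1+\theta^2)^k$. Note that $(1-\tilde F)w=1-F$. I look for $p,q,u$ such that
\begin{align}
d\tilde X&=w\,dX, & d(\tilde F^k\tilde X)&=\kappa w\,d(F^kX) &&\text{on }[0,1],\label{c1}\\
\tilde X&=wX, & \tilde F^k&=\kappa F^k &&\text{at }x=1.\label{c2}
\end{align}
Conditions \eqref{c2} say that $p(1)=q(1)=(1-\theta)/(1-\theta+\theta^2)$. Since $\dot{\tilde F}=\theta/w+\theta^2x\dot p/w^2$, conditions \eqref{c1} say that
\begin{equation}\label{control}
\dot q=(p-q)u,\qquad x\dot p=A_\theta+B_\theta u,
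\end{equation}
where
\[
A_\theta=\frac w\theta\left[\frac{\kappa w^2t^{k-1}}{(1+\theta q)\tilde F^{k-1}}-1\right],\qquad
B_\theta=\frac{w^3(\kappa t^k-\tilde F^k)}{\theta^2k(1+\theta q)\tilde F^{k-1}}.
\]
Because $\tilde F=t+\theta^2xp/w$, both coefficients extend to smooth functions of $(\theta,x,p,q)$ at $\theta=0$, with
\[
A_0=2p-q,\qquad B_0=1-xp.
\]

\medskip\noindent\textit{Step 2: Steering the system at $\theta=0$.} I claim that some smooth $u_0>0$ takes \eqref{control} from $p=q=1$ at $x=1$ into the open set $\mathcal O=\{p<0,\ q>2p\}$ at some $x_1\in(0,1)$. Fix a large $L$ and consider three stages.

First set $u=0$ until $x=1/L$. Then $q=1$ and $p=(1+x^{-2})/2$.

Next apply an impulse of mass $3$ at $x=1/L$. That is, follow $dp/d\tau=L-p$ and $dq/d\tau=p-q$ for $0\le\tau\le3$. With $c=(L-1)^2/2$, the solution is
\[
p=L+ce^{-\tau},\qquad q=L+(1-L+c\tau)e^{-\tau}.
\]
At $\tau=3$ we have $q-2p=-L+(c+1-L)e^{-3}$, which is positive for large $L$.

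Finally set $u=0$ again. Then $q$ is constant and $q-2p$ is a positive multiple of $x^{-2}$. Hence $p\to-\infty$ as $x\to0$, and the path lies in $\mathcal O$ at some $x_1\in(0,1/L)$.

Now replace this control by the constant $\delta>0$ plus a smooth nonnegative bump of mass $3$, supported on an interval of length $\delta$ around $1/L$. On that interval, take $\tau=\int u$ as the independent variable. The terms of \eqref{control} that do not multiply $u$ contribute $O(\delta)$ there, by Gronwall's inequality. So the state at $x_1$ converges to the one just computed as $\delta\to0$. Since $\mathcal O$ is open, the claim follows.

\medskip\noindent\textit{Step 3: Reaching $x=0$.} Let $\zeta$ be smooth with $0\le\zeta\le1$, equal to $1$ on $[x_1,1]$ and to $0$ on $[0,x_1-\varepsilon]$. Use the feedback control
\[
u=\zeta u_0-(1-\zeta)A_\theta/B_\theta.
\]
Then $\dot p=\zeta(A_\theta+B_\theta u_0)/x$, which has no singularity at $x=0$.

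Let $\theta=0$. On $\mathcal O$ we have $-A_0/B_0=(q-2p)/(1-xp)>0$. For small $\varepsilon$, the path stays in $\mathcal O$ on $[x_1-\varepsilon,x_1]$. After that, $p$ is a negative constant and $D=q-2p$ solves
\[
\dot D=-\frac{(D+p)D}{1-xp}.
\]
Zero is an equilibrium of this equation, and $\dot D<0$ when $D>-p$. So $D$ stays positive and bounded. The solution therefore exists on $[0,1]$, with $u>0$ throughout.

The feedback system and its initial condition are smooth in $\theta$ near this path. For all small $\theta>0$, they therefore have a smooth solution on $[0,1]$, with $p,q,\dot p$ bounded and $u$ bounded away from zero, uniformly in $\theta$.

\medskip\noindent\textit{Step 4: The two structures.} We have $\dot{\tilde F}=\theta+O(\theta^2)>0$. Extend $\tilde F$ below $t_0=1-\theta$ to a smooth distribution function on $[0,1]$ with positive density. On $[t_0,1]$, set
\[
P=X/F^{n-1},\qquad \tilde P\propto\tilde X/\tilde F^{n-1},\qquad \tilde P(1)=1,
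\]
and let both vanish below $t_0$. Their logarithmic time derivatives equal $u+O(\theta)>0$. So both are distribution functions with an atom at $t_0$ and a smooth density above it, and Assumptions L and S hold.

By \eqref{c1}, the right-hand sides of \eqref{sp} for the two structures are proportional on $(t_0,1]$, both for $N=n$ and for $N=m$. By \eqref{c2}, the atoms at $t_0$ are in the same proportions. Hence $H_n$ and $H_m$ coincide, while $\tilde F(t_0)=(1+\theta^2)F(t_0)$. \hfill$\blacksquare$

\subsection*{Proof of Theorem 4}

Use the notation of the proof of Theorem 2, with $i=1,2$. Choose $t_1\in(t_0,\bar v)$ with $P(t_1)=\tilde P(t_1)=1$. Above $t_1$, equation \eqref{equiv} reads $\tilde F^{a_i-1}d\tilde F=\kappa_iwF^{a_i-1}dF$. Hence $(\tilde F/F)^{a_2-a_1}=\kappa_2/\kappa_1$ there. Evaluating at $\bar v$ shows that $\tilde F=F$ on $[t_1,\bar v]$, and then $\kappa_1=\kappa_2=1$. For $t<t_1$ it follows that
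\[
\tilde X_i(t)-X_i(t)=\int_{(t,t_1]}(1-w)\,dX_i.
\]
Let $g=|\tilde F-F|$ and $\mu=dX_1+dX_2$. Since $F^{a_2-a_1}=X_2/X_1$, on each compact subinterval of $(t_0,t_1]$ we have $g(t)\le C\int_{(t,t_1]}g\,d\mu$.

Let $s$ be the smallest point of $[t_0,t_1]$ such that $g=0$ on $[s,t_1]$. If $s>t_0$, then
\[
\sup_{[s-\varepsilon,s]}g\le C\mu\big((s-\varepsilon,s)\big)\sup_{[s-\varepsilon,s]}g.
\]
The measure on the right tends to zero with $\varepsilon$, so $g$ vanishes just below $s$, a contradiction. Thus $\tilde F=F$ on $[t_0,\bar v]$, and \eqref{equiv} gives $\tilde P=P$. \hfill$\blacksquare$

\subsection*{Proof of Lemma 2}

The equilibrium bid of value $v\ge R$ is $v-F(v)^{-a}\int_R^vF(t)^a\,dt$ \citep{riley1981}. Integration by parts gives
\begin{equation}\label{bid}
B_\nu(y)=V(y)-e^{-ay}U_\nu(V(y))=V(y)-\int_0^ye^{-a(y-t)}V'(t)\,dt,
\end{equation}
and the first equality yields the stated bid.

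The index $y$ of the highest value has density $\nu F(0)^\nu e^{\nu y}$ on $[0,\bar y]$. If $V(y)\le b$, there is a sale at a price of at most $b$ exactly when $R\le V(y)$. If $V(y)>b$, there is such a sale exactly when $U_\nu(R)\le e^{ay}[b-B_\nu(y)]$. With $v=V(y)$, the right-hand side equals $U_\nu(v)+U_\nu'(v)(b-v)$, which is at most $U_\nu(b)$ by convexity. It is nonnegative exactly when $y\le Y_\nu(b)$. This proves \eqref{fp}. \hfill$\blacksquare$

\subsection*{Proof of Theorem 5}

Let $F$ be uniform on $[0,1]$ and $R=1/2$. The bid $b(\alpha)$ at quantile $\alpha$ is smooth on $[1/2,1]$, with $b'(1/2)=0$. For $\alpha_0$ near $1/2$, define $\phi:[\alpha_0,1]\to[1/2,1]$ by
\[
\frac{\phi(\alpha)^n-2^{-n}}{1-2^{-n}}=\frac{\alpha^n-\alpha_0^n}{1-\alpha_0^n}.
\]
Put $\tilde b=b\circ\phi$ and $Q(\alpha)=\tilde b(\alpha)+\alpha\tilde b'(\alpha)/(n-1)$. Then $Q$ is smooth, $Q(\alpha_0)=1/2$, and $Q'\to1$ uniformly as $\alpha_0\to1/2$. So $Q$ extends to a value quantile function satisfying Assumption S. The function $\tilde b$ satisfies the first-order and boundary conditions for $Q$, so it is the equilibrium bid. By the choice of $\phi$, the price distribution is unchanged, although $\tilde F(R)=\alpha_0$. \hfill$\blacksquare$

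\subsection*{Proof of Theorem 6}

Let $n<m$ be two values of $N$, and let $\nu$ denote either one. The lowest reserve is the lowest point of the price support, so both structures can be normalized to $\underline r=0$. Under Assumption S, $V$ is three times continuously differentiable and $V'>0$. Put $V_1=V'(0)$ and $V_2=V''(0)$.

Set $j=0$ if $P(0)>0$, and $j=1$ otherwise. Divide $P$ by $P(0)$ if $j=0$ and by $\rho(0)$ if $j=1$, and absorb this factor into $\lambda_\nu$. From now on $P$ denotes the rescaled function. Define
\[
(\psi,\Phi_\nu)=(P,H_\nu)\quad\text{if }j=0,\qquad(\psi,\Phi_\nu)=(P',H_\nu')\quad\text{if }j=1.
\]
Near zero, $\psi$ is Lipschitz and $\psi(0)=1$. For small $b$, equation \eqref{fp}, differentiated if $j=1$, gives $\Phi_\nu=\lambda_\nu T_\nu[V,\psi]$, where
\begin{equation}\label{T}
T_\nu[V,\psi](b)=\int_{\Lambda(b)}^{Y_\nu(b)}\psi(r)\left(\frac{e^y}{G(r)}\right)^{ja}e^{\nu y}\,dy+(1-j)\int_0^{\Lambda(b)}\psi(V(y))e^{\nu y}\,dy
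\end{equation}
and $r=r_\nu(y,b)$. The boundary terms of the derivative vanish because $r_\nu(\Lambda(b),b)=b$, $r_\nu(Y_\nu(b),b)=0$ and, when $j=1$, $P(0)=0$.

I also need a representation that integrates over the reserve. For $0\le r\le b<\bar v$, let $\xi(b,r)$ be the highest value that bids at most $b$ under reserve $r$. Put
\[
k_\nu(b,r)=\frac{G(\xi(b,r))^\nu-G(r)^\nu}{\nu},\qquad K^0_\nu=-\partial_rk_\nu,\qquad K^1_\nu=\partial_bk_\nu.
\]
Conditioning on the reserve gives $H_\nu(b)=\lambda_\nu\int_{[0,b]}k_\nu(b,r)\,dP(r)$. Since $k_\nu(b,b)=0$, Fubini's theorem yields
\begin{equation}\label{kernel}
H_\nu(b)=\lambda_\nu\int_0^bK^0_\nu(b,r)P(r)\,dr,\qquad T_\nu[V,\psi](b)=\int_0^bK^j_\nu(b,r)\psi(r)\,dr.
\end{equation}
The first identity holds for all $b<\bar v$, and the second for small $b$. The next lemma says that both kernels are small perturbations of the classical Abel kernel.

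\begin{lemma}
Fix $b_*\in[0,\bar v)$ and $j\in\{0,1\}$, and put $c_\nu=G^\nu\sqrt{\Lambda'/(2a)}$. For a bounded measurable function $\chi$, let $\varphi(b)=\int_{b_*}^b\chi(r)(b-r)^{-1/2}dr$. For $b$ in a right neighborhood of $b_*$,
\begin{equation}\label{abel}
\left|\int_{b_*}^bK^j_\nu(b,r)\chi(r)\,dr-c_\nu(b)\varphi(b)\right|\le C\sqrt{b-b_*}\,\sup_{[b_*,b]}|\varphi|.
\end{equation}
Moreover, if $b_1\le\bar v$ and $\int_0^bK^0_\nu(b,r)\chi(r)\,dr=0$ for all $b<b_1$, then $\chi=0$ almost everywhere on $[0,b_1)$.
\end{lemma}

\noindent\textit{Proof.} Write $U=U_\nu$, $d=\xi-b$ and $\omega=\sqrt{b-r}$. For $r$ and $b$ near $b_*$, the value $\xi$ bids exactly $b$. This means that $\int_b^\xi(t-b)U''(t)\,dt=U(b)-U(r)$, or
\[
d\left(\int_0^1sU''(b+sd)\,ds\right)^{1/2}=\omega\left(\int_0^1U'(b-s\omega^2)\,ds\right)^{1/2}.
\]
Here $U$ is $C^4$, and $U'$ and $U''$ are positive. By the implicit function theorem, $d$ is a $C^2$ function of $(\omega,b)$. The displayed equation shows that $\omega/d$ is also $C^2$, with value $\sqrt{a\Lambda'(b)/2}$ at $\omega=0$. Implicit differentiation gives
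\[
K^1_\nu=\frac{G(\xi)^\nu}{ad},\qquad K^0_\nu=G(r)^a\left[\frac{G(\xi)}{ad}+G'(r)\right].
\]
So $\omega K^j_\nu$ is $C^2$ in $(\omega,b)$ and equals $c_\nu(b)$ at $\omega=0$. The remainder $K^j_\nu-c_\nu(b)/\omega$ is therefore bounded, and its derivative in $r$ is $O(1/\omega)$.

Let $\Psi(b)=\int_{b_*}^b\chi$. Integration by parts bounds the left side of \eqref{abel} by $C\sup_{[b_*,b]}|\Psi|$. Abel's formula
\[
\Psi(b)=\frac1\pi\int_{b_*}^b\frac{\varphi(s)}{\sqrt{b-s}}\,ds
\]
then proves \eqref{abel}.

For the last claim, let $b_*$ be the largest point of $[0,b_1]$ such that $\chi=0$ almost everywhere on $[0,b_*]$. If $b_*<b_1$, then \eqref{abel} gives $\sup|\varphi|\le C\sqrt{b-b_*}\sup|\varphi|$, with suprema over $[b_*,b]$. So $\varphi$, and hence $\Psi$, vanishes on a right neighborhood of $b_*$, a contradiction. \hfill$\square$

\medskip\noindent\textit{Step 1: The constants $j$, $V_1$, $\lambda_n$ and $\lambda_m$ are identified.} From $B_\nu'=a(V-B_\nu)$,
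\[
B_\nu(y)=\frac{aV_1}{2}y^2+\frac{a(V_2-aV_1)}{6}y^3+O(y^4).
\]
Put $\sigma=\sqrt{2b/(aV_1)}$. Then
\[
Y_\nu(b)=\sigma+\frac{a-V_2/V_1}{6}\sigma^2+O(\sigma^3),\qquad \Lambda(b)=\frac a2\sigma^2+O(\sigma^4).
\]
In \eqref{T}, the factors $\psi(r)G(r)^{-ja}$ and $\psi(V(y))$ are $1+O(b)$. Hence
\[
T_\nu[V,\psi](b)=Y_\nu+\frac{\nu+ja}{2}Y_\nu^2-j\Lambda(b)+O(\sigma^3)
=\sigma+\left(\frac{2a}3+\frac12-\frac{V_2}{6V_1}\right)\sigma^2+O(\sigma^3).
\]
In particular, $H_\nu(b)$ is of exact order $b^{j+1/2}$, which identifies $j$. Furthermore, $\Phi_\nu(b)=A_\nu\sqrt b\,[1+D_\nu\sqrt b+O(b)]$ with
\[
A_\nu=\lambda_\nu\sqrt{\frac2{aV_1}},\qquad \sqrt a\,D_\nu=\sqrt{\frac2{V_1}}\left(\frac{2a}3+\frac12-\frac{V_2}{6V_1}\right).
\]
Subtracting the second equation at $\nu=n$ from that at $\nu=m$ gives \eqref{hazard}, since $V_1=F(0)/f(0)$. This identifies $V_1$, and $A_\nu$ then identifies $\lambda_\nu$.

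\medskip\noindent\textit{Step 2: $V=\tilde V$ near zero.} Define
\[
I(y)=\int_0^y(V-\tilde V),\qquad \eta(y)=\frac{I(y)}{y^2},\qquad M(y)=\sup_{(0,y]}|\eta|.
\]
By Step 1, $M(y)\le Cy$. For small $b$, write
\[
z=Y_n(b),\qquad S=\sup_{[0,\Lambda(b)]}|V-\tilde V|.
\]
Both are nondecreasing in $b$. The quantity $z$ is of exact order $\sqrt b$. Also $Y_m(b)\le\gamma z$ for a fixed $\gamma<1$, because $Y_m/Y_n\to\sqrt{(n-1)/(m-1)}$.

The two structures share $j$, $\lambda_\nu$ and $\Phi_\nu$, so $T_\nu[V,\psi]=T_\nu[\tilde V,\tilde\psi]$. Both representations of $T_\nu$ also apply to the pair $(V,\tilde\psi)$. Therefore
\begin{equation}\label{E}
\int_0^bK^j_\nu(b,r)(\psi-\tilde\psi)(r)\,dr=T_\nu[\tilde V,\tilde\psi](b)-T_\nu[V,\tilde\psi](b)=:E_\nu(b).
\end{equation}

I first estimate $E_\nu$ from \eqref{T}, omitting the subscript $\nu$. Integration by parts gives, for $y\le z$,
\[
B(y)-\tilde B(y)=aI(y)-a^2\int_0^ye^{-a(y-t)}I(t)\,dt=ay^2\big[\eta(y)+O(yM(y))\big].
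\]
We have $\tilde B(\tilde Y)-\tilde B(Y)=B(Y)-\tilde B(Y)$. Between $Y$ and $\tilde Y$, the derivative $\tilde B'$ equals $aV_1Y(1+O(z))$. So the upper limits in \eqref{T} satisfy
\[
\tilde Y-Y=Y\eta(Y)/V_1+O(z^2M(z)),
\]
and the integrand between them is $1+O(z)$.

For $r\le b$, the identity $\tilde V(\tilde\Lambda(r))=V(\Lambda(r))$ gives $|\Lambda(r)-\tilde\Lambda(r)|\le CS$. Hence $|G-\tilde G|$ and $|U-\tilde U|$ are at most $CS$ on $[0,b]$. The lower limits of the first integral in \eqref{T} thus differ by $O(S)$, and so do the second integrals.

On the common range of the first integral, $U(r)=e^{ay}[b-B(y)]$ and $\tilde U(\tilde r)=e^{ay}[b-\tilde B(y)]$. Since $\tilde U'\ge1$, this gives $|r-\tilde r|\le C(S+z^2M(z))$. Because $\tilde\psi$ is Lipschitz, the integrands differ by the same order. Altogether,
\begin{equation}\label{Eest}
E_\nu(b)=Y_\nu\,\eta(Y_\nu)/V_1+O\big(z^2M(z)+S\big).
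\end{equation}

I now eliminate the reserve distribution. Apply Lemma 3 with $b_*=0$ and $\chi=\psi-\tilde\psi$. The resulting function $\varphi$ is the same for $\nu=n$ and $\nu=m$. By \eqref{Eest}, $|E_n|\le C(zM(z)+S)$, and this bound is nondecreasing in $b$. So \eqref{abel} and \eqref{E} imply, for small $b$,
\[
\sup_{[0,b]}|\varphi|\le C\big(zM(z)+S\big).
\]
Substituting this bound back into \eqref{abel} gives
\[
Y_\nu\,\eta(Y_\nu)/V_1=c_\nu(b)\varphi(b)+O\big(z^2M(z)+S\big),\qquad \nu=n,m.
\]
For both values of $\nu$, $Y_\nu/c_\nu(b)=2\sqrt b\,(1+O(z))$. Hence $\eta(Y_n)$ and $\eta(Y_m)$ both equal $V_1\varphi(b)/(2\sqrt b)+O(zM(z)+S/z)$. Subtracting,
\begin{equation}\label{rec}
|\eta(z)|\le M(\gamma z)+C\big(zM(z)+S/z\big).
\end{equation}

It remains to bound $S$ in terms of $M$. The third derivative of $I$ is bounded, so Taylor's formula gives
\[
2hI'(x)=-3I(x)+4I(x+h)-I(x+2h)+O(h^3).
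\]
For small $t$ and $0<h\le t$, it follows that $\sup_{[0,t]}|I'|\le C\big(t^2M(3t)/h+h^2\big)$. Fix $C_0$ with $M(3t)\le C_0t$ and choose $h=(t^2M(3t)/C_0)^{1/3}\le t$. Then
\[
\sup_{[0,t]}|V-\tilde V|\le Ct^{4/3}M(3t)^{2/3},
\]
which also holds trivially if $M(3t)=0$. Take $t=\Lambda(b)\le Cz^2$. For small $z$ we have $3t\le z^{7/4}$, and so $S/z\le CzM(z^{7/4})^{2/3}$.

Insert this bound into \eqref{rec}. The right-hand side is then nondecreasing in $z$, so
\[
M(z)-M(\gamma z)\le Cz\big[M(z)+M(z^{7/4})^{2/3}\big].
\]
Sum this inequality over $z,\gamma z,\gamma^2z,\dots$ and use $M(0+)=0$. The result is
\[
M(z)\le\frac{Cz}{1-\gamma}\big[M(z)+M(z^{7/4})^{2/3}\big].
\]
Thus $M(z)\le M(z^{7/4})^{2/3}$ for all $z$ below some $z_0<1$. Iterating $i$ times and using $M(y)\le Cy$ gives
\[
M(z)\le C^{(2/3)^i}z^{(7/6)^i}\longrightarrow0\qquad\text{as }i\to\infty.
\]
Hence $V=\tilde V$ near zero.

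\medskip\noindent\textit{Step 3: Continuation.} Let $\bar y'$ be the counterpart of $\bar y$ in the second structure. Let $y_0>0$ be the largest number not exceeding $\min\{\bar y,\bar y'\}$ such that $V=\tilde V$ on $[0,y_0]$. Put $b_0=B_n(y_0)$ and $b_1=B_m(y_0)$. By \eqref{bid}, $b_0<b_1<V(y_0)$.

With $m$ bidders, a bid below $b_1$ comes from a value below $V(y_0)$, whatever the reserve. The kernel $K^0_m(b,\cdot)$ is therefore the same in both structures for $b<b_1$. By \eqref{kernel}, Lemma 3 and right continuity, $P=\tilde P$ on $[0,b_1)$.

Now take $\nu=n$ and $b\in(b_0,b_1)$. In \eqref{fp}, the range $y\le y_0$ contributes the same amount in both structures, because it involves only $V$ on $[0,y_0]$ and $P$ on $[0,b]$. Hence
\begin{equation}\label{rest}
\int_{y_0}^{Y_n(b)}P(r_n(y,b))e^{ny}\,dy=\int_{y_0}^{\tilde Y_n(b)}P(\tilde r_n(y,b))e^{ny}\,dy.
\end{equation}
If $y_0$ equals exactly one of $\bar y$ and $\bar y'$, then one side of \eqref{rest} is zero and the other is positive. This is impossible.

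Suppose next that $y_0$ is smaller than both. For $b$ near $b_0$, the reserves in \eqref{rest} are near zero, where $U_n=\tilde U_n$ and $\psi$ is Lipschitz. Differentiating \eqref{rest} if $j=1$, we obtain in either case
\[
\int_{y_0}^{Y_n(b)}\Theta\big(y,b-B_n(y)\big)\,dy=\int_{y_0}^{\tilde Y_n(b)}\Theta\big(y,b-\tilde B_n(y)\big)\,dy,
\]
where $\Theta(y,s)=\psi(r)(e^y/G(r))^{ja}e^{ny}$ with $r=U_n^{-1}(e^{ay}s)$ and $a=n-1$. For small $s\ge0$, the function $\Theta$ is Lipschitz and bounded away from zero. Write $Y=Y_n(b)$ and $\tilde Y=\tilde Y_n(b)$. Since $B_n(Y)=b=\tilde B_n(\tilde Y)$,
\[
|B_n(Y)-\tilde B_n(Y)|\le C|Y-\tilde Y|\le C\int_{y_0}^{Y}|B_n-\tilde B_n|\,dy.
\]
As $b$ varies, $Y$ covers a right neighborhood of $y_0$. Gronwall's inequality gives $B_n=\tilde B_n$ there. Since $V=B_n+B_n'/(n-1)$, it follows that $V=\tilde V$ beyond $y_0$. This contradicts the definition of $y_0$.

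Therefore $y_0=\bar y=\bar y'$. The two structures share $\bar v=V(\bar y)$ and $F=e^{\Lambda-\bar y}$ on $[0,\bar v]$. By \eqref{kernel} and Lemma 3, the rescaled functions $P$ and $\tilde P$ agree on $[0,\bar v)$. The original distribution functions both tend to one at $\bar v$, so they agree as well. \hfill$\blacksquare$

\end{document}
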